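# The Price of Independent Blocks: Covariate Balance Between Matching and Global Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly an experiment can approach the semiparametric efficiency bound if it must consist of independently randomized blocks of at most $k$ units. For even $k$, Hölder smoothness $1<\beta<2$, and covariate dimension $d$ not too small, the minimax excess variance has exact order $n^{-(2\beta/d)(1-1/F(k))}$. Here $F(k)=\sum_{0\le i<k}(\beta-1)^{-\nu(i)}$, and $\nu(i)$ counts the ones in the binary expansion of $i$. Blocks of four already improve polynomially on every matched-pairs design. When $k$ is a power of two, the rate is attained in nearly linear time by repeatedly matching matched pairs. These gains essentially end at smoothness two: for quadratic outcome models, all designs with $k\le d/2$ share the $d\ll\log n$ barrier of matching. For linear and quadratic models, we determine exactly which growth rates of $k$ and $d$ permit uniform efficiency.

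## 1 Introduction

Many experiments are randomized in small independent pieces. Given the sample, the treatment effect estimator is then a sum of independent terms, which supports simple randomization tests and conservative variance estimators (Fogarty, 2018). Matched pairs is the leading example.

Cytrynbaum (2026) shows that this design can be far from efficient in finite samples. He studies the excess variance $\mathcal V_n=n\operatorname{Var}(\widehat\theta)-V^*$ of the unadjusted estimator over the Hahn (1998) bound. Matching attains the minimax rate $n^{-2\beta/d}$ for Hölder smoothness $\beta\le1$, but no pairing improves on $n^{-2/d}$, even for linear outcome models. His remedy is the Gram-Schmidt walk (GSW). It exploits additional smoothness by making assignments dependent across the whole sample, and it requires new inference methods.

Two features of matching could be responsible for its slow rate. It compares each unit with a single neighbor, and it randomizes in small independent blocks. We keep the second feature, drop the first, and ask what independence alone costs.

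To see why this can help, take two matched pairs whose covariate differences are nearly equal. Orient them in opposite directions and flip one coin for all four units. The first-order imbalances now cancel, provided the outcome model has a similar gradient at both pairs. Searching farther away finds a better cancellation but a less similar gradient. We solve this tradeoff for every even block size and show that no other arrangement achieves a better rate.

Our main results are as follows.

1. Section 3.1 finds the minimax excess variance over all designs with independent blocks of size at most $k$, up to constants, for $1<\beta<2$. The exponent is a binary digit sum. It increases with each even $k$ and never reaches the unrestricted exponent $2\beta/d$.

2. Section 3.2 introduces iterated matching, which attains this rate when $k$ is a power of two. With $k$ of order $\log n$, it attains the unrestricted minimax rate up to logarithms. Section 3.3 shows that designs with fixed $k$ cannot adapt to unknown smoothness.

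3. Section 4.1 establishes a second saturation point. For quadratic outcome models and $k\le d/2$, excess variance is at least an absolute constant times $n^{-4(1-1/k)/(d-k)}$. When $k\ll d$, larger blocks are thus worth at most roughly a squaring of the sample size.

4. Section 4.2 shows that uniform efficiency over linear models is possible exactly when $d\ll k\log(en/k)$. For quadratic models, the condition is $d\min(d,k)\ll k\log(en/k)$.

### 1.1 Related Literature

The framework and the case $k=2$ are due to Cytrynbaum (2026), and our lower bounds extend his use of isotropic and random-sign priors. Kallus (2018) relates optimal designs to function classes. Bai, Romano, and Shaikh (2022) develop the asymptotic theory of matched pairs.

The closest designs are the supergeo designs of Chen et al. (2023), which pair groups of units and flip one coin for each pair of groups. They cap the group size for reasons that include inference and robustness. They prove NP-hardness and report empirical gains, but do not study minimax rates. Krieger, Azriel, and Kapelner (2021) and the matched GSW design of Cytrynbaum (2026) also orient pairs so that their differences cancel, but they do so jointly across the entire sample.

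Iterated matching adapts the differencing method of Karmarkar and Karp (1982), in the multivariate binning form of Turner, Meka, and Rigollet (2020). Those algorithms balance linear functions. To balance a nonparametric class, we also restrict how far apart the differenced groups can be.

Our upper bound for general $k$ uses the hypergraph container method (Balogh, Morris, and Samotij, 2015; Saxton and Thomason, 2015). Digit sums like $F$, and their recurrences and inequalities, are well studied (Hart, 1976; Stolarsky, 1977; Hwang, Janson, and Tsai, 2024). We are not aware of an earlier appearance in experimental design.

## 2 Setup

We use the sampling model of Cytrynbaum (2026). Throughout, $n$ and $k$ are even.

**Assumption 2.1.** The triples $(\psi_i,Y_i(0),Y_i(1))$, $i\in[n]$, are iid from $P$ with finite second moments. The covariate $\psi$ has a density on $[0,1]^d$ with values in $[\underline p,\overline p]$, for fixed $0<\underline p\le1\le\overline p$.

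Code assignments as $Z_i\in\{-1,1\}$, let $Y_i$ be the observed outcome, and let $\widehat\theta=(2/n)\sum_iZ_iY_i$. The outcome model is $m(\psi)=E[(Y(1)+Y(0))/2\mid\psi]$. For a design $\sigma$, put $\mathcal V_n(\sigma,P)=n\operatorname{Var}(\widehat\theta)-V^*(P)$, where $V^*(P)$ is the Hahn bound. Suppose that, given the covariates, $Z$ has mean zero and is independent of the potential outcomes. Proposition 2.3 of Cytrynbaum (2026) then states that

$$
\mathcal V_n(\sigma,P)=\frac4nE\Big[\Big(\sum_{i=1}^nZ_im(\psi_i)\Big)^2\Big].\tag{2.1}
$$

**Definition 2.2 (Block Designs).** A design belongs to $\mathcal B_{n,k}$ if it partitions the units into blocks of size at most $k$, using the covariates and exogenous randomness $U$. Given $(\psi_{1:n},U)$, the vectors $(Z_i)_{i\in B}$ must have mean zero and be independent of each other and of the potential outcomes.

Blocks need not contain similar units, and the assignment law within a block is otherwise arbitrary. Thus $\mathcal B_{n,2}$ contains all matched-pairs designs, while $\mathcal B_{n,n}$ contains all designs covered by (2.1). Independence across blocks gives

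$$
\mathcal V_n(\sigma,P)=\frac4nE\sum_B\mu_B(m)^2,\qquad \mu_B(m)=\sum_{i\in B}Z_im(\psi_i).\tag{2.2}
$$

Each design we construct splits every block into two equal halves and uses one fair coin to choose the treated half. In particular, $\widehat\theta$ is the difference in means.

We study the minimax excess variance

$$
R_{n,k}(\mathcal P)=\inf_{\sigma\in\mathcal B_{n,k}}\sup_{P\in\mathcal P}\mathcal V_n(\sigma,P)
$$

over three classes of laws satisfying Assumption 2.1. Write $x=\psi-(1/2,\dots,1/2)'$ and let $m_0$ be any intercept.

- For $1<\beta\le2$, the class $\mathcal P_\beta$ requires $\|\nabla m\|_2\le1$ and $\|\nabla m(y)-\nabla m(z)\|_2\le\|y-z\|_2^{\beta-1}$ on the cube.
- The class $\mathcal P_{\rm lin}$ requires $m=m_0+\gamma'x$ with $\|\gamma\|_2\le1$.
- The class $\mathcal P_{\rm quad}$ requires $m=m_0+x'Gx$, where $G$ is symmetric with Frobenius norm $\|G\|_{\rm F}\le1$.

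## 3 Balancing Smooth Functions with Small Blocks

Balanced complete randomization within larger strata is a mixture of matched-pairs designs, so it cannot improve on $n^{-2/d}$. Any improvement must come from choosing the signs within a block.

### 3.1 The Minimax Rate

Consider first $k=4$, heuristically. A matched pair has a covariate difference of length about $u=n^{-1/d}$. There are about $(h/u)^d$ other pairs within distance $h$, and the best of them cancels this difference up to $u^2/h$. The change in gradient leaves a further imbalance of $uh^{\beta-1}$. Taking $h=u^{1/\beta}$ gives imbalance $u^{2-1/\beta}$.

For general $k$, let $\nu(i)$ be the number of ones in the binary expansion of $i$, and define

$$
F(a)=\sum_{i=0}^{a-1}(\beta-1)^{-\nu(i)},\qquad \rho=\rho(\beta,k)=\beta\Big(1-\frac1{F(k)}\Big).\tag{3.1}
$$

**Theorem 3.1 (Minimax Rate for Block Designs).** *Fix $1<\beta<2$, $k$, and $d$. Suppose $d\ge5$ if $k$ is a power of two, and $d\ge4k+8$ otherwise. As $n\to\infty$,*

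$$
R_{n,k}(\mathcal P_\beta)\asymp n^{-2\rho(\beta,k)/d}.
$$

*The lower bound holds for every $d\ge1$. For $\beta=2$, the upper bound is unchanged and the lower bound holds up to a power of $\log n$.*

The following table gives the numerator $2\rho$ of the exponent.

| Block size $k$ | 2 | 4 | 6 | 8 | 10 | 16 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\beta=3/2$ | 2 | 8/3 | 14/5 | 26/9 | 32/11 | 80/27 | 3 |
| $\beta=2$ | 2 | 3 | 10/3 | 7/2 | 18/5 | 15/4 | 4 |

The binary digits arise because an optimal block is built by merging two smaller blocks of nearly equal size. The smaller part has the larger uncancelled difference, so it limits how far apart the two parts may lie. For example, at $\beta=3/2$, the number $F(k)$ counts the odd entries in the first $k$ rows of Pascal's triangle.

### 3.2 Iterated Matching

For an effective sample size $t\ge1$ and $a\in[k]$, define the scales

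$$
u=t^{-1/d},\qquad \epsilon=u^\rho,\qquad h_a=u^{1-F(a)/F(k)},\qquad r_a=\epsilon h_a^{1-\beta}.\tag{3.2}
$$

A group of $a$ units will have an uncancelled covariate difference of at most $r_a$ and will seek a partner within distance $h_a$.

A *signed tuple* $A$ is a list of points $x_i\in[0,1]^d$ with signs $z_i$. Its *anchor* $x_A$ is its first point, and its *difference* is $\Delta_A=\sum_iz_ix_i$.

*Algorithm.* Let $k$ be a power of two. When $N$ units remain unassigned, set $t=N/(2k6^d)$. If $t<1$, pair these units arbitrarily and stop. Otherwise, run the following round.

1. Divide $[0,1]^d$ into cells of side $u$. Pair off the units within each cell, giving partners opposite signs.
2. For $a=2,4,8,\dots,k/2$, divide $[0,1]^d$ into cells of side $h_a$ and $[-r_a,r_a]^d$ into cells of side $r_{2a}$. Bin the tuples of size $a$ by the cells containing $x_A$ and $\Delta_A$. Pair off the tuples in each bin, reverse the signs of the second, and concatenate.
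3. Make each resulting tuple of size $k$ a block. Return all other units to the next round.

Finally, multiply the signs in each block by an independent fair sign. Binning by sorting takes $O(nd\log n)$ operations in total.

**Theorem 3.2 (Iterated Matching).** *Let $1<\beta\le2$, $d\ge5$, and $k=2^j$. For an absolute constant $C$ and every $n$, iterated matching satisfies*

$$
\sup_{P\in\mathcal P_\beta}\mathcal V_n(\sigma,P)\le Ck^2d^2n^{-2\rho/d},\qquad \rho=\beta\big(1-(1-1/\beta)^j\big).
$$

The proof works for every realization of the covariates and does not use the density bounds. Since $F(k)\ge k$, slowly growing blocks close the gap in the exponent.

**Corollary 3.3 (Logarithmic Blocks).** *If $k\ge2$ is the least power of two exceeding $\log n$, the bound in Theorem 3.2 is at most $C'd^2(\log n)^2n^{-2\beta/d}$ for an absolute constant $C'$.*

No design improves on $n^{-2\beta/d}$, by the proof of Theorem 3.5 in Cytrynbaum (2026) with smooth bumps. Up to smoothness two, blocks of logarithmic size therefore do as well as global balancing, apart from logarithmic factors.

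### 3.3 The Cost of Unknown Smoothness

Matching adapts to every $\beta\le1$, and kernelized GSW adapts to Sobolev smoothness. In contrast, the scales (3.2) depend on $\beta$. For fixed block size, this is unavoidable.

**Theorem 3.4 (No Adaptation).** *Fix $1<\beta<2$, $k$, and $d$. If designs $\sigma_n\in\mathcal B_{n,k}$ satisfy $\sup_{\mathcal P_\beta}\mathcal V_n(\sigma_n,P)\lesssim n^{-2\rho(\beta,k)/d}$, then*

$$
\sup_{P\in\mathcal P_{\rm lin}}\mathcal V_n(\sigma_n,P)\gtrsim n^{-2\rho(\beta,k)/d}.
$$

A design that attains the rate of Theorem 3.1 at one smoothness level thus gains nothing in rate on any smoother class.

## 4 The Limits of Block Designs

### 4.1 Saturation at Smoothness Two

Pairs cannot exploit smoothness beyond order one, while blocks of four can. One might expect each doubling of the block size to unlock another order. The next result rules this out when $k$ is small relative to $d$.

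**Theorem 4.1 (Quadratic Slow Rate).** *There is an absolute constant $c>0$ such that, for every $n$ and every $2\le k\le d/2$,*

$$
R_{n,k}(\mathcal P_{\rm quad})\ge c\,n^{-4(1-1/k)/(d-k)}.
$$

At $\beta=2$, the upper bound in Theorem 3.1 is $n^{-4(1-1/k)/d}$. Restricting to infinitely smooth quadratic models can therefore increase the exponent by at most the factor $d/(d-k)$. The obstruction is geometric. The two halves of a small block can have similar second moments only if its covariate vectors are nearly linearly dependent, which is rare in high dimension.

### 4.2 Block Size and Covariate Dimension

We now let $d$ and $k$ vary with $n$. Write $I_n=k\log(en/k)$, which is of the same order as the logarithm of the number of possible signed blocks.

**Theorem 4.2 (Dimension Thresholds).** *For any sequences $d=d_n\ge1$ and $2\le k=k_n\le n$:*

1. *$R_{n,k}(\mathcal P_{\rm lin})\to0$ if and only if $d=o(I_n)$.*
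2. *$R_{n,k}(\mathcal P_{\rm quad})\to0$ if and only if $d\min(d,k)=o(I_n)$.*

At $k=2$, both conditions reduce to the matching barrier $d=o(\log n)$. At $k=n$, they become $d=o(n)$ and $d=o(\sqrt n)$. Up to logarithms, these are the ranges of the additive and bivariate designs in Cytrynbaum (2026).

Between these endpoints, the two classes behave differently. For linear models and small $k$, each additional unit per block accommodates on the order of $\log n$ more covariates. For quadratic models, the barrier does not move until $k$ is of larger order than $d$. For example, $d=(\log n)^2$ requires $k\gg\log n$ in the linear case and $k\gg(\log n)^3$ in the quadratic case.

## 5 Discussion and Recommendations for Practice

The failure of matching to exploit smoothness is only partly due to independent randomization. For $1<\beta\le2$, blocks of four recover a fraction $1/\beta\ge1/2$ of the gap between the matching exponent and the unrestricted exponent. Experimenters who want independent blocks should therefore consider coupling pairs with cancelling differences. With many interacting covariates, however, Theorem 4.2 shows that large blocks are necessary, which supports the use of global designs.

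These are statements about rates. We have not optimized constants or evaluated the designs by simulation. In practice, one would likely replace the grids by optimal matching at each stage, a variant we do not analyze. Two exponents also remain open: the exact exponent above smoothness two, and the exponent in dimensions below those covered by Theorem 3.1.

## A Proofs

**Notation.** Put $\alpha=\beta-1$ and $\kappa=2\rho/d$. For a vector $y$, let $|y|$ be its maximum norm. Distances and diameters refer to this norm. For a signed tuple $A$, write $\mu_A(m)=\sum_iz_im(x_i)$, and call $A$ *balanced* if its signs sum to zero. All lower bounds use uniform covariates and $Y(0)=Y(1)=m(\psi)$.

### A.1 Scales and Nested Tuples

**Lemma A.1 (Scales).** *The scales (3.2) satisfy $u\le h_1\le\dots\le h_k=1$ and $h_1^\beta=\epsilon$. The $r_a$ are nonincreasing, with $r_1=h_1$, $r_2=u$, and $r_k=\epsilon$. If $1\le a\le b$ and $a+b\le k$, then*

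$$
r_{a+b}\le r_b\,u/h_a.\tag{A.1}
$$

*Equality holds if $a=b$, or if $a$ is even and $b=a+2$.*

*Proof.* Let $w=1/\alpha\ge1$. Comparing powers of $u$, (A.1) follows from

$$
F(a+b)\ge F(b)+wF(a),\qquad 0\le a\le b.\tag{A.2}
$$

Separating even and odd indices in (3.1) gives $F(a)=F(\lceil a/2\rceil)+wF(\lfloor a/2\rfloor)$. Hence (A.2) is an equality for $a=0$, $b=a$, and $b=a+1$. Multiplying the last case by $1+w$ gives equality for even $a$ and $b=a+2$.

For $0<a<b$, use induction on $a+b$. If $a$ and $b$ are not both odd, add the inequality for $(\lceil a/2\rceil,\lceil b/2\rceil)$ to $w$ times the inequality for $(\lfloor a/2\rfloor,\lfloor b/2\rfloor)$. If $a=2i+1$ and $b=2j+1$, the inequalities for $(i,j+1)$ and $(i+1,j)$ give

$$
F(a+b)=(1+w)F(i+j+1)\ge F(b)+w\{F(i)+wF(i+1)\}.
$$

Since $w\ge1$, the term in braces is at least $F(i+1)+wF(i)=F(a)$. This proves (A.2). The identity $r_2=u$ is the case $a=b=1$, and the other claims follow directly from (3.2). ∎

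Every even $c\ge4$ has a unique *even split* $c=a+b$, with $a,b$ even and $a\le b\le a+2$. Equality holds in (A.1) for this split.

Call a signed tuple of size two *nested* if it is balanced and its points are within distance $h_1$. A tuple of even size $c\in[4,k]$, with even split $a+b$, is nested if it concatenates nested tuples $A_1,A_2$ of sizes $a,b$ such that

$$
|x_{A_1}-x_{A_2}|\le h_a,\qquad |\Delta_{A_1}|\le r_a,\qquad |\Delta_{A_2}|\le r_a.
$$

A nested tuple $A$ of size $k$ is *good* if $|\Delta_A|\le\epsilon$.

**Lemma A.2 (Imbalance of a Good Tuple).** *If $A$ is good and $P\in\mathcal P_\beta$, then $|\mu_A(m)|\le kd\epsilon$.*

*Proof.* For nested $A$, let $e_A=\mu_A(m)-\nabla m(x_A)'\Delta_A$. In size two, Taylor's theorem gives $|e_A|\le(\sqrt d\,h_1)^\beta\le d\epsilon$. For a concatenation,

$$
e_A=e_{A_1}+e_{A_2}+\big(\nabla m(x_{A_2})-\nabla m(x_{A_1})\big)'\Delta_{A_2}.
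$$

The last term is at most $(\sqrt d\,h_a)^\alpha\sqrt d\,r_a\le d\epsilon$ in absolute value. By induction, $|e_A|\le(k-1)d\epsilon$ in size $k$. Finally, $|\nabla m(x_A)'\Delta_A|\le\sqrt d\,\epsilon$. ∎

### A.2 Iterated Matching

*Proof of Theorem 3.2.* The formula for $\rho$ follows from $F(2^j)=(1+1/\alpha)^j$.

Consider a round that starts with $N$ units. By induction, every tuple of size $a\ge2$ formed in the round is nested and has $|\Delta_A|\le r_a$. All blocks formed in the round are therefore good.

The first stage uses at most $(2/u)^d$ cells. By the equality case of (A.1), the number of bins at stage $a$ is at most

$$
(2/h_a)^d(3r_a/r_{2a})^d=(6/u)^d=6^dt.
$$

Each bin leaves at most one tuple unpaired. Hence at most $6^dt(1+2+4+\dots+k/2)<N/2$ units pass to the next round.

By Lemma A.2, the round contributes at most $Nkd^2t^{-\kappa}$ to $\sum_B\mu_B(m)^2$. The final arbitrary pairing obeys the same bound, since each pair contributes at most $d$ and $t<1$. Because $\rho<2$ and $\kappa\le4/5$, we have $t^{-\kappa}\le2k6^4N^{-\kappa}$. As $N$ at least halves in each round,

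$$
\sum_B\mu_B(m)^2\le\frac{2\cdot6^4}{1-2^{-1/5}}\,k^2d^2n^{1-\kappa}.
$$

Now apply (2.2). ∎

Corollary 3.3 follows because $F(k)\ge\log n$ implies $n^{-2\rho/d}\le e\,n^{-2\beta/d}$.

### A.3 The Lower Bound

Fix $(\beta,k,d)$ and use the scales (3.2) with $t=n$. Until the last paragraph of this subsection, assume $\beta<2$.

Let $\chi$ be the tensor product of centered quadratic B-splines. It is supported on $[-3/2,3/2]^d$ and has a Lipschitz gradient. It satisfies $\sum_v\chi(y-v)=1$ and $\sum_vv\chi(y-v)=y$, where $v$ ranges over $\mathbb Z^d$.

Put $\chi_{j,v}(y)=\chi(2^jy-v)$ and $J=\lceil\log_2(8n)\rceil$. For independent fair signs $\xi_{j,v}$, define

$$
m_\xi=c_0\sum_{j=0}^J2^{-j\beta}\sum_v\xi_{j,v}\chi_{j,v},\qquad
\|\mu_B\|^2=\sum_{j=0}^J2^{-2j\beta}\sum_v\mu_B(\chi_{j,v})^2.
$$

Then $E_\xi\mu_B(m_\xi)^2=c_0^2\|\mu_B\|^2$. Bounded overlap of the supports gives $\|\nabla m_\xi\|_2\lesssim c_0$ and

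$$
\|\nabla m_\xi(y)-\nabla m_\xi(z)\|_2\lesssim c_0\sum_{j=0}^J2^{-j\alpha}\min(1,2^j|y-z|)\lesssim c_0|y-z|^\alpha.\tag{A.3}
$$

For a small constant $c_0$, every $m_\xi$ thus defines a law in $\mathcal P_\beta$.

**Lemma A.3 (Isolated Clusters).** *Let $B$ be a signed tuple of size at most $k$, and let $1/n\le h\le1$. Suppose a subtuple $A$ has diameter at most $kh$ and distance at least $h$ from the rest of $B$. Then, for a constant $C_1\ge1$,*

$$
\Big|\sum_{i\in A}z_i\Big|\le C_1h^{-\beta}\|\mu_B\|.
$$

*If $A$ is balanced, then also $|\Delta_A|\le C_1h^{-\alpha}\|\mu_B\|$.*

*Proof.* Choose $j\le J$ with $h/8<2^{-j}\le h/4$. At most $3^dk$ functions $\chi_{j,v}$ are nonzero somewhere on $A$, and each of them vanishes on the rest of $B$. Summing over these $v$ gives $\sum_{i\in A}z_i=\sum_v\mu_B(\chi_{j,v})$. If $A$ is balanced, it also gives

$$
\Delta_A=\sum_v(2^{-j}v-x_A)\mu_B(\chi_{j,v}).
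$$

Now use $|2^{-j}v-x_A|\le(k+1)h$ and $|\mu_B(\chi_{j,v})|\le2^{j\beta}\|\mu_B\|$. ∎

**Lemma A.4 (Most Blocks Are Imbalanced).** *For every $K\ge1$ there is $\delta>0$ such that the following holds for large $n$ and every $\sigma\in\mathcal B_{n,k}$. The expected number of blocks with $\|\mu_B\|>K\epsilon$ or $|\Delta_B|>\delta\epsilon$ is at least $n/(2k)$.*

*Proof.* Put $L=2C_1K$. We consider signed tuples of at most $k$ distinct sampled units. For constants $\delta_2,\delta_4,\dots,\delta_k$ chosen below, call a balanced tuple of size $a$ *tight* if $|\Delta_A|\le\delta_ar_a$.

Define *regular* tuples recursively. A balanced tuple of diameter at most $kLh_1$ is regular. So is the concatenation of disjoint regular tuples $A_1,A_2$ of sizes $a\le b$, provided that $A_1$ is not tight and

$$
|x_{A_1}-x_{A_2}|\le3k\big(L\epsilon/|\Delta_{A_1}|\big)^{1/\alpha}.\tag{A.4}
$$

*Step 1: Few tuples are both regular and tight.* Let $\Lambda_c(S)$ be the expected number of regular tuples of size $c$ with $(x_A,\Delta_A)\in S$. We claim that the measure $\Lambda_c$ has density at most $D_c\,nr_c^{-d}$. Here $D_c$ is a constant that depends on $\delta_a$ only for $a<c$.

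First consider tuples of the first kind. There are at most $(2n)^c$ choices of labels and signs. Replacing the second point by $\Delta_A$ has unit Jacobian, and the other $c-2$ points lie within $kLh_1$ of the anchor. Since $n=u^{-d}$, these tuples contribute a density of order at most

$$
n^ch_1^{d(c-2)}=n\big(u(u/h_1)^{c-2}\big)^{-d}\le nr_c^{-d}.
$$

The inequality uses $r_2=u$ and repeated application of (A.1) with $a=1$.

Next consider concatenations with $c=a+b$. Disjoint sets of units are independent, so their mean measure is bounded by $\Lambda_a\otimes\Lambda_b$. Integrate first over $x_{A_2}$ subject to (A.4), and then over $y=\Delta_{A_1}$. By induction, the resulting density is at most a constant times

$$
\frac{n^2}{(r_ar_b)^d}\int_{\delta_ar_a<|y|\le k}\Big(\frac{\epsilon}{|y|}\Big)^{d/\alpha}dy
\;\lesssim\;\frac{n^2h_a^d}{r_b^d}\;\le\; nr_c^{-d}.\tag{A.5}
$$

The first inequality uses $\alpha<1$ and $(\epsilon/r_a)^{1/\alpha}=h_a$, with a constant depending on $\delta_a$. The second is (A.1). This proves the claim.

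The expected number of regular tight tuples of size $c$ is thus at most $D_c(2\delta_c)^dn$. Choose $\delta_2,\delta_4,\dots$ in turn so that this equals $n/k^2$. In total, there are at most $n/(2k)$ regular tight tuples in expectation. The design has at least $n/k$ disjoint blocks. In expectation, at least $n/(2k)$ of them contain no regular tight tuple.

*Step 2: The remaining blocks are imbalanced.* Let $B$ contain no regular tight tuple, and suppose $\|\mu_B\|\le K\epsilon$. For large $n$, we have $1/n\le Lh_1\le1$. Join points of $B$ at distance less than $Lh_1$. By Lemma A.3, the signs in each connected component sum to at most $C_1KL^{-\beta}<1$ in absolute value. Each component is therefore balanced, and hence regular.

Now repeatedly merge the two closest clusters, listing the smaller one first. The merge distances are nondecreasing and lie in $[Lh_1,1]$. When $A_1,A_2$ merge at distance $h$, each has diameter at most $kh$ and distance at least $h$ from the rest of $B$. Lemma A.3 gives $|\Delta_{A_1}|\le L\epsilon h^{-\alpha}$. The anchors are within distance $3kh$, so (A.4) holds. Since $A_1$ is regular, it is not tight, and the merged cluster is regular.

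By induction, $B$ itself is regular, so it is not tight. Since $r_a\ge\epsilon$ for all $a\le k$, this gives $|\Delta_B|>\delta\epsilon$ with $\delta=\min_a\delta_a$. ∎

*Proof of the lower bound in Theorem 3.1, and of Theorem 3.4.* Let $S_\beta$ and $S_{\rm lin}$ be the worst-case excess variances of $\sigma$ over $\mathcal P_\beta$ and $\mathcal P_{\rm lin}$. Averaging (2.2) over $m_\xi$, and over the $d$ coordinate functions, gives

$$
S_\beta\ge\frac{4c_0^2}nE\sum_B\|\mu_B\|^2,\qquad S_{\rm lin}\ge\frac4{nd}E\sum_B|\Delta_B|^2.
$$

Lemma A.4 and Markov's inequality then imply

$$
\frac{2\epsilon^2}k\le\frac{S_\beta}{c_0^2K^2}+\frac{d\,S_{\rm lin}}{\delta^2},\qquad \epsilon^2=n^{-2\rho/d}.
$$

Taking $K=1$ and using $S_{\rm lin}\le S_\beta$ proves the lower bound. If $S_\beta\lesssim\epsilon^2$, choose $K$ so that the first term on the right is at most $\epsilon^2/k$. This proves Theorem 3.4.

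For $\beta=2$, only two estimates change. The sum in (A.3) is at most $(J+1)|y-z|$, so we take $c_0\asymp1/\log n$. The integral in (A.5) is at most a constant times $(r_ah_a)^d\log(k/(\delta_ar_a))$. By induction, each $D_c$ and $1/\delta_c$ is bounded by a power of $\log n$. The same argument gives the stated bound. ∎

### A.4 The Upper Bound for General Block Sizes

When the two parts of a tuple have different sizes, the pigeonhole argument above does not supply a partner. We show instead that, with high probability, every large subset of the sample contains a good tuple. Assume $d\ge4k+8$ and that $n$ is large. Constants may depend on $(\beta,k,d,\overline p)$.

Let $M$ be the power of two in $[n,2n)$. Put $\Omega=M^{-1}\mathbb Z^d\cap[0,1)^d$ and $V=M^d$. Fix an integer $1\le t\le n$, use the scales (3.2), and put $\lambda=V/t$. Each scale $r\in\{h_a,r_a\}$ is at least $\epsilon\ge1/M$. A cube of radius $r$ therefore contains at most $3^dVr^d$ lattice points.

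In the next two lemmas, tuples have entries in $\Omega$ and signs $+,-,+,-,\dots$. Repeated entries are allowed.

**Lemma A.5 (Degrees).** *For $1\le j\le k$, at most $C\lambda^{k-j}$ good tuples have prescribed values in $j$ given positions.*

*Proof.* We claim that, for even $c\le k$ and $0<j<c$, the number of nested tuples of size $c$ with $j$ prescribed entries and a prescribed difference is at most

$$
C\lambda^{c-j}/(Vr_c^d).\tag{A.6}
$$

For $c=2$, the count is at most $1=\lambda/(Vu^d)$.

Let $c=a+b$ be an even split. A nested tuple of size $c$ has diameter at most $Ch_a$. If one of its two parts has no prescribed entry, there are at most $CVh_a^d=C\lambda(h_a/u)^d$ choices for the anchor of that part. By induction, (A.6) then holds for that part with $j=0$, at the cost of a factor $(h_a/u)^d\ge1$. This happens for at most one part.

If neither part is fully prescribed, sum the product of their bounds over the at most $CVr_a^d$ values of $\Delta_{A_1}$. If one part is fully prescribed, the difference of the other is determined, and we use $r_b\le r_a$. In both cases the count is at most

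$$
C\lambda^{c-j}(h_a/u)^d/(Vr_b^d).
$$

This is (A.6), by the equality case of (A.1).

For $j<k$, take $c=k$ and sum over the at most $3^dVr_k^d$ allowed differences. The case $j=k$ is immediate. ∎

**Lemma A.6 (Dense Sets Contain Many Good Tuples).** *If $W\subseteq\Omega$ has at least $\eta V$ points, then the number of good tuples with entries in $W$ is at least a positive constant times $t(\eta\lambda)^k$.*

*Proof.* Call an even, nonnegative, finitely supported function $f$ on $M^{-1}\mathbb Z^d$ *positive definite* if $\widehat f(\omega)=\sum_yf(y)\cos(\omega'y)\ge0$ for all $\omega$.

Let $T_r(y)=\prod_j(1-|y_j|/r)_+$. This is the characteristic function of a product Fejér density, which is at least a constant times $r^d$ on $|\omega|\le1/r$. Positive definiteness is preserved by sums, convolutions, and multiplication by $T_r$.

Suppose $f$ is positive definite and supported on $|y|\le R$. Then $\widehat f(\omega)\ge\frac12\sum_yf(y)$ for $|\omega|\le1/(dR)$. Integrating $\widehat f$ against the Fejér density gives

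$$
\sum_yf(y)T_r(y)\gtrsim(r/R)^d\sum_yf(y),\qquad 0<r\le R.\tag{A.7}
$$

Let $s_a$ be the largest power of two not exceeding $h_a$. For a dyadic cube $Q\subseteq[0,1)^d$, let $\eta_Q$ be the fraction of its lattice points that lie in $W$. Write $c=a+b$ for the even split, with $a=b=1$ when $c=2$.

For each dyadic $Q$ of side $s\ge s_a$, we construct a positive definite function $f_{c,Q}$ with two properties. First, $f_{c,Q}(y)$ is at most the number of nested tuples of size $c$ in $W\cap Q$ with difference $y$. Second,

$$
\sum_yf_{c,Q}(y)T_r(y)\gtrsim ts^d(\eta_Q\lambda)^c(r/r_c)^d,\qquad 0<r\le r_a.\tag{A.8}
$$

It suffices to treat $s=s_a$. For larger cubes, sum over the subcubes of side $s_a$ and apply Jensen's inequality to $\eta_Q^c$.

For $c=2$, let $f_{2,Q}(y)$ count ordered pairs in $W\cap Q$ with difference $y$. This is an autocorrelation, so it is positive definite. For $c\ge4$, set

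$$
f_{c,Q}=(f_{a,Q}T_{r_a})*(f_{b,Q}T_{r_a}).
$$

The smaller parts in the splits of $a$ and $b$ have size at most $b/2\le a$. Hence both factors are defined, and (A.8) applies to them with $r=r_a$.

In either case, $f_{c,Q}$ has the first property and is supported on $|y|\le2r_a$. Its total mass is at least a constant times

$$
(ts^d)^2(\eta_Q\lambda)^c(r_a/r_b)^d.
$$

Now (A.7), together with $ts^d\asymp(h_a/u)^d$ and $r_c=r_bu/h_a$, gives (A.8). Taking $c=k$, $Q=[0,1)^d$, and $r=r_k$ proves the lemma. ∎

We use the following result from Section 3 of Balogh, Morris, and Samotij (2018). A vertex set is *independent* if it contains no edge.

**Lemma A.7 (Hypergraph Containers).** *Let a $k$-uniform hypergraph have $v_H$ vertices and $e_H>0$ edges. Suppose that, for positive integers $t,\ell$ and every $j\in[k]$, each set of $j$ vertices lies in at most $(t/v_H)^{j-1}e_H/\ell$ edges. Then there is a map $g$ from vertex sets to vertex sets of size at most $v_H-2^{-k(k+1)}\ell$ with the following property. Every independent set $I$ has a subset $S$ of size at most $(k-1)t$ such that $I\subseteq g(S)$.*

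*Proof of the upper bound in Theorem 3.1.* Powers of two are covered by Theorem 3.2. For other $k$, round each covariate down to $\Omega$. The rounded points are distinct except with probability at most $\overline pn^2/V=O(1/n)$.

For even $N\le n$ and a small constant $c_2\le1$, set

$$
\eta=\frac N{2e^2\overline pn},\qquad t=t(N)=\lfloor c_2\eta^{k+2}n\rfloor.
$$

Suppose $t\ge1$. Let $H$ be the hypergraph on $\Omega$ whose edges are the $k$-sets that can be ordered into a good tuple.

*Step 1: Containers.* By Lemma A.5, any $j$ vertices lie in at most $C\lambda^{k-j}$ edges. The same lemma shows that at most $CV\lambda^{k-2}=Ct\lambda^{k-1}$ good tuples have a repeated entry. Since $\eta^k\ge1/n$ and $\lambda\ge n^{d-1}$, this is negligible relative to $t(\eta\lambda)^k$. By Lemma A.6, every set $W$ of at least $\eta V$ vertices therefore spans at least a constant times $\eta^kV\lambda^{k-1}$ edges.

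Since $W$ has at most $V=t\lambda$ vertices, Lemma A.7 applies to the hypergraph induced on $W$, with this $t$ and with $\ell\asymp\eta^kV$. Fix one map $g$ for each such $W$.

Start from $W=\Omega$ and apply the lemma repeatedly, each time replacing $W$ by $g(S)$. After at most $q\le C\eta^{-k}$ steps, fewer than $\eta V$ vertices remain. Thus every independent set $I$ has subsets $S_1,\dots,S_q$, possibly empty and each of size at most $kt$, that determine a set of fewer than $\eta V$ vertices containing $I$.

*Step 2: A union bound.* We bound the probability that some $N$ units occupy distinct points forming an independent set. There are at most $(en/t)^{ktq}$ choices for the labels of the units in $S_1,\dots,S_q$. For small $c_2$, uniformly in $N$,

$$
ktq\log(en/t)\le CNc_2\eta\log\frac e{c_2\eta^{k+2}}\le\frac N4.
$$

Fix these labels and condition on the positions of the labeled units. This fixes the final container. At least $N-ktq\ge N/2$ other units must fall in it, and they do so independently, each with probability at most $\overline p\eta$. This event has probability at most

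$$
\binom n{N/2}(\overline p\eta)^{N/2}\le e^{-N/2}.
$$

The total probability is therefore at most $e^{-N/4}$.

The condition $t(N)\ge1$ forces $N\ge n^{3/4}$. Summing over $N$, the following holds except with probability $O(1/n)$: whenever $t(N)\ge1$, any $N$ units include $k$ whose rounded positions form a good tuple at the scales for $t(N)$.

*Step 3: The design.* When $N$ units remain, remove such a good tuple as a block if $t(N)\ge1$ and one exists. Otherwise, remove an arbitrary pair.

Rounding changes the imbalance of a block by at most $k\sqrt d/M\le kd\epsilon$. Outside the exceptional event, Lemma A.2 shows that the block removed at stage $N$ satisfies

$$
\mu_B(m)^2\lesssim\big((N/n)^{k+2}n\big)^{-\kappa}.
$$

This also holds when $t(N)=0$, because the right side is then bounded below. On the exceptional event, every block has bounded imbalance. By (2.2),

$$
\mathcal V_n(\sigma,P)\lesssim n^{-\kappa}\cdot\frac1n\sum_{N=1}^n(N/n)^{-\kappa(k+2)}+\frac1n\lesssim n^{-\kappa}.
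$$

The last step uses $\kappa(k+2)<4(k+2)/d\le1$. ∎

### A.5 Proofs for Section 4

**Lemma A.8 (Negative Moments).** *Let $X$ be an $a\times b$ matrix with iid uniform entries on $[-1/2,1/2]$, where $a\le b/2$. For $0<q\le(b-a)/2$,*

$$
E\det(XX')^{-q}\le(441/b)^{aq}.
$$

*Proof.* By Jensen's inequality, it suffices to take $q=(b-a)/2\ge b/4$. The density of $X$ is at most $(\sqrt{2\pi}e^{1/8})^{ab}\le81^{aq}$ times the standard Gaussian density.

For a Gaussian matrix, the determinant is a product of $a$ independent chi-squared variables, each with at least $2q+1$ degrees of freedom. By Stirling's lower bound, each has negative $q$th moment at most

$$
2^{-q}\Gamma(1/2)/\Gamma(q+1/2)\le\big(e/(2q)\big)^q\le(2e/b)^q.
$$

Finally, $162e<441$. ∎

For a signed set of $a$ units, let $X$ be the $a\times d$ matrix of their centered covariates. Let $D_z$ be the diagonal matrix of their signs, and put $\Sigma_B=X'D_zX$ when the set is a block $B$. Averaging (2.2) over $m=x'Gx$, with $G$ uniform on the Frobenius unit sphere of symmetric matrices, gives

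$$
\sup_{P\in\mathcal P_{\rm quad}}\mathcal V_n(\sigma,P)\ge\frac4{nd^2}E\sum_B\|\Sigma_B\|_{\rm F}^2.\tag{A.9}
$$

*Proof of Theorem 4.1.* Let $a\le d/2$. The nonzero eigenvalues of the symmetric matrix $X'D_zX$ are those of $D_zXX'$. The inequality of arithmetic and geometric means gives

$$
\|X'D_zX\|_{\rm F}^2\ge a\det(XX')^{2/a}.
$$

Call a set of $a$ units *flat* if $\det(XX')\le(\tau d)^a$. A block of size $a$ that is not flat has $\|\Sigma_B\|_{\rm F}^2\ge a\tau^2d^2$. By Lemma A.8 and Markov's inequality, a given set is flat with probability at most

$$
(441\tau)^{a(d-a)/2}.\tag{A.10}
$$

Take $\tau=n^{-2(1-1/k)/(d-k)}/1323$. For $a\le k$, the bound (A.10) is at most $3^{-a}n^{-(a-1)}$. A given unit thus belongs to some flat set of size at most $k$ with probability at most $\sum_{a\ge1}3^{-a}=1/2$. In expectation, at least $n/2$ units lie in blocks that are not flat. The right side of (A.9) is therefore at least $2\tau^2$. ∎

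*Proof of Theorem 4.2, necessity.* There are at most $2^k(en/k)^k\le e^{2I_n}$ signed sets of size at most $k$. We use the theorem of Ball (1989) that every section of a unit cube of codimension $\ell$ has volume at most $2^{\ell/2}$. We also use that a Euclidean ball of radius $r$ in dimension $j$ has volume at most $(r\sqrt{2\pi e/j})^j$.

For part 1, pass to a subsequence with $I_n\le Cd$. For a signed set of size $a$, the vector $a^{-1/2}X'z$ has independent coordinates with densities at most $\sqrt2$. Hence $\|X'z\|_2^2\le\tau^2ad$ has probability at most $(C'\tau)^d$. For a small constant $\tau$, with probability at least $1/2$ this occurs for no signed set. Averaging (2.2) over $m=\gamma'x$, with $\gamma$ uniform on the unit sphere, gives $R_{n,k}(\mathcal P_{\rm lin})\ge2\tau^2$.

For part 2, pass to a subsequence with $I_n\le Cd\min(d,k)$. Since $I_n\ge\max(k,\log n)$, we have $d\to\infty$ and

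$$
\log n\le I_n/k+\log k\le Cd+\log(Cd^2)=O(d).
$$

By (A.10) and a union bound, for a small constant $\tau$ there is no flat set of size at most $d/2$, with probability at least $3/4$.

Now consider a signed set of size $a>d/2$. Put $\ell=\lfloor d/4\rfloor$, and let $X_1,X_2$ consist of two disjoint groups of $\ell$ columns of $X$. Given $X_1$, the columns of $X_1'D_zX_2$ are independent. By Ball's theorem, each has density at most $2^{\ell/2}\det(X_1'X_1)^{-1/2}$. Apply Lemma A.8 to $X_1'$ with $q=\ell/2$. It shows that $X_1'D_zX_2$ has density at most $(882/a)^{\ell^2/2}$. Since this is a submatrix of $X'D_zX$,

$$
P\big(\|X'D_zX\|_{\rm F}^2\le a\tau^2d^2\big)\le(C'\tau)^{\ell^2}.
$$

Because $I_n\le Cd^2$, the union of these events over signed sets has probability at most $1/4$ for small $\tau$. Equation (A.9) then gives $R_{n,k}(\mathcal P_{\rm quad})\ge2\tau^2$. ∎

*Proof of Theorem 4.2, sufficiency.* Up to an intercept, both classes have the form $m=\gamma'\phi(\psi)$ with $\|\gamma\|_2\le1$ and $\phi\in\mathbb R^D$. For linear models, take $\phi=x$ and $D=d$. For quadratic models, take $\phi=xx'-\mathrm{Id}/12$ and $D=d^2$. The Hoeffding and Hanson-Wright inequalities under the uniform law, together with the density bound, give $E(\gamma'\phi)^4\le C$ uniformly in $d$.

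*Step 1: The condition $D=o(I_n)$ suffices.* Choosing a partition into balanced signed blocks is a decision problem with finitely many actions, bounded loss, and a dominated family of laws. The randomized rules form a weak-star compact convex set, on which each risk is continuous and linear. By the minimax theorem, it suffices to bound the Bayes risk uniformly over finitely supported priors on the covariate density and $\gamma$.

Given such a prior, put

$$
y_i=E[\gamma\gamma'\mid\psi_{1:n}]^{1/2}\phi(\psi_i),\qquad v=\sum_i\|y_i\|_2^2.
$$

The posterior loss is $(4/n)\sum_B\|\sum_{i\in B}z_iy_i\|_2^2$. By conditional Jensen, $E\|y_i\|_2^4\le C$.

Fix $0<\eta<1$. Let $\ell=\min(k/2,\lfloor\eta n/16\rfloor)$ and $g=\lfloor\eta n/\ell\rfloor\ge16$. For large $n$, we have $\ell\ge\eta k/32$ and $g\ge\eta n/k$. Hence $\ell\log g\ge c_\eta I_n$ for some $c_\eta>0$.

While at least $\eta n$ units remain, form $\ell$ disjoint bins of $g$ units each. A *selection* takes one unit from each bin. The sum of the $y_i$ over a uniformly random selection has total variance at most $v/g$. At least half of the $g^\ell$ selections therefore have sums in a common ball of radius $\sqrt{2v/g}$.

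A selection agrees in more than half of the bins with at most $2^\ell g^{\ell/2}$ selections. Choosing greedily, we find at least

$$
\tfrac12(\sqrt g/2)^\ell\ge\tfrac12g^{\ell/4}
$$

selections with sums in the ball, any two of which differ in at least $\ell/2$ bins. For large $n$, this number exceeds $(3/\eta)^D$. By a volume bound, two of the sums are within Euclidean distance $\eta\sqrt{2v/g}$.

Give these two selections opposite signs and omit their common units. The result is a balanced block of size between $\ell$ and $2\ell\le k$. Remove it and repeat.

These blocks contribute at most $(n/\ell)\,2\eta^2v/g\le4\eta v$ to the sum of squares. Pair the fewer than $\eta n$ remaining units arbitrarily. By Cauchy-Schwarz, they contribute at most $2(\eta n\sum_i\|y_i\|_2^4)^{1/2}$. The Bayes risk is thus at most $C'\sqrt\eta$ for large $n$, uniformly over priors. Since $\eta$ was arbitrary, this proves part 1, and part 2 along indices with $k>d$.

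*Step 2: Quadratic models with $k\le d$.* Here the hypothesis implies $d=o(\log n)$. Fix an integer $g$, divide the cube into $g^d=o(n)$ equal cells, and pair units within cells. Pair the at most $g^d$ remaining units arbitrarily.

Let $\overline m$ be the Lebesgue average of $m$ on each cell. The Poincaré inequality on a cube gives

$$
\int(m-\overline m)^2\le g^{-2}\int\|2Gx\|_2^2\le g^{-2}.
$$

The pairs within cells therefore contribute at most $8\overline pg^{-2}$ to (2.2). By Cauchy-Schwarz and the fourth-moment bound, the other pairs contribute at most $C'(g^d/n)^{1/2}=o(1)$. Letting $g\to\infty$ completes the proof. ∎
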